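# Worst-Case Gains from Trade in Multiperiod Groundwater Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what share of the available gains from trade is realized when risk-neutral farmers bank water strategically in the market of Cialenco and Ludkovski, without caps on banking or bounds on consumption. For quadratic profits of common curvature, we find the exact worst-case share of the open-loop equilibrium over all stochastic allocations, for every number of farmers, horizon $T$ and discount rate. For two farmers without discounting it is $7/9$ at $T=2$, about $1\%$ at $T=25$, and of order $T^{-2}$. If these two farmers can react to each other's banking, the worst Nash equilibrium has a share of order $T^{-4}$. The allocation rule matters. For two farmers whose quadratic profits are time-independent, proportional rights guarantee an open-loop share of at least $7/9$ at every horizon. Under strict seniority and no discounting, for two farmers with general time-independent profits whose curvature is bounded above and below, there are bounded recharge paths on which every equilibrium, including every sub-game perfect one, has share $O(1/T)$.

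**Keywords:** groundwater market, water banking, gains from trade, price of anarchy, water rights.

**MSC2020:** 91B76, 91A10, 91A25. **JEL:** C73, D43, Q25.

## 1 Introduction

This paper studies the efficiency of groundwater markets with banking. In the model of Cialenco and Ludkovski [5], farmers receive pumping rights each year, choose how many to carry over, and trade the rest at the market-clearing price. The water released in a given year is therefore put to its best use. The banking decisions form a game, because each farmer knows that her carryover moves prices. Section 3.2 of [5] names two benchmarks: farmers who bank but cannot trade, and a central planner. We ask what share of the welfare gap between them the market closes.

For competing storage operators facing linear prices, the analogous share is at least $3/4$ whatever the horizon [2, 10]. No such bound holds here, because each farmer's account must stay nonnegative. Suppose that two farmers hold reserves in alternate years. The basin then always has water in the bank, and a planner may want to use it early. For the market to do so, both farmers must run lower balances. Every year, the one who is running out must then buy from the one who has just been supplied. Price impact deters each of these hand-overs, while the freed water can be used only once.

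Our first result, Theorem 2.2, measures this effect exactly for quadratic profits and open-loop strategies. The horizon and the discount rate $\delta$ enter only through

$$g=1-\frac{\cos(\pi/T)}{\cosh(\delta/2)}\in(0,1]. \tag{1.1}$$

Theorem 2.3 extends the guarantee, up to constants, to non-quadratic profits whose curvature does not vary too much. Theorem 2.4 covers all Nash equilibria of two quadratic farmers, who may observe each other and randomize.

Section 3 then compares allocation rules for two farmers. Theorem 3.1 gives horizon-free guarantees for proportional rights. Theorem 3.2 shows that under strict seniority a single hand-over can make the share vanish in every equilibrium. This covers the sub-game perfect equilibria that [5] sets out to compute.

### 1.1 Existing Literature on Market Power and Storage

The spot market comes from [4] and the banking game from [5, Sections 2.4–2.5]. The latter paper compares market designs numerically and gives no efficiency bound. Bruno and Sexton [3] study gains from groundwater trade under market power in a static model. For pollution permits, Hahn [7] showed that market power makes efficiency depend on the initial allocation, and Liski and Montero [11] treat banking by a large firm facing a competitive fringe. Withholding an endowment to move Walrasian prices goes back to Postlewaite [13].

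The closest quantitative results concern electricity storage. Cruise, Flatley and Zachary [6] analyze Cournot competition among stores. Under linear prices, Anunrojwong, Balseiro, Besbes and Xu [2] show that $n$ competing batteries realize at least a share $1-(n+1)^{-2}$ of the planner's gain over having no storage. Jiang, Nie and Skoulakis [10] obtain this sharp constant for identical batteries under general convex constraints. Our agents also consume and hold different endowment streams, and our baseline is no trade. When there are many groups of $N$ identical farmers, our constant tends to theirs with $n$ replaced by $Ng$.

**Remark 1.1.** Several tools are borrowed. The Cournot potential is classical [12] and is also used in [10]. Our extremal market has alternating endowments, as in Townsend's turnpike [14]. The strategies for Theorem 2.4(b) adapt Abreu's stick-and-carrot construction [1]. Losses from price impact in dynamic trade were studied by Vayanos [15]. For a different game, in which all traders buy, Hossain et al. [9] bound the price of anarchy from above by a quantity quadratic in $T$.

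## 2 Model and Worst-Case Efficiency

There are $J\ge2$ farmers and $T\ge2$ trading periods $t=0,\dots,T-1$. Exogenous information is described by a filtration $(\mathscr F_t)$. Put $\beta=e^{-\delta}$ with $\delta\ge0$. Let $\mathcal H$ be the space of adapted square-integrable processes, with

$$\langle x,y\rangle=\mathbb E\sum_{t=0}^{T-1}\beta^tx(t)y(t).$$

Let $\mathcal B$ be the subspace where $b(T-1)=0$, and let $\mathcal B_+$ be its nonnegative cone. We write $Db(t)=b(t)-b(t-1)$, with $b(-1)=0$.

Farmer $j$ receives a nonnegative allocation $R_j\in\mathcal H$, where $R_j(0)$ includes her initial holding. If she banks $b_j\ge0$, she *releases* $x_j=R_j-Db_j$ for consumption or sale. We specialize [5] to risk-neutral farmers, so that welfare is measured in dollars. The only constraint we keep is that balances are nonnegative (see Remark 3.3).

### 2.1 Profit functions and the spot market

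We assume throughout that the profit functions $G_j(t,\cdot)\in C^2(\mathbb R)$ satisfy

$$0<\underline\kappa\le-G_j''(t,c)\le\overline\kappa<\infty.$$

The exact constants are for quadratic profits of common curvature, normalized so that $\underline\kappa=\overline\kappa=1$:

$$G_j(t,c)=a_j(t)\,c-c^2/2. \tag{Q}$$

In each period, the price $p$, consumptions $C_j$ and sales $\psi_j=x_j-C_j$ are determined by $G_j'(t,C_j)=p$ and $\sum_j\psi_j=0$. Farmer $j$ earns

$$V_j=\mathbb E\sum_t\beta^t\big[G_j(t,C_j(t))+p(t)\psi_j(t)\big],$$

and welfare is $\mathfrak V=\sum_jV_j$. By strong concavity,

$$G_j(t,C_j)+p\psi_j\ \ge\ G_j(t,x_j)+\tfrac12\underline\kappa\,\psi_j^2, \tag{2.1}$$

with equality under (Q).

### 2.2 Equilibria and benchmarks

**Definition 2.1.** An *open-loop equilibrium* is a Nash equilibrium of the game in which each farmer chooses $b_j\in\mathcal B_+$. She thus reacts to the recharge but not to the other farmers.

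More generally, let the farmers move simultaneously in each period, knowing $\mathscr F_t$, their own balances and any part of the past play. They may use private or public randomization independent of $\mathscr F_{T-1}$. An *equilibrium* is a Nash equilibrium of any such game whose resulting balances are square-integrable. This includes sub-game perfect equilibria, pure or mixed.

Let $V_j^a$ be the value of farmer $j$ when she can bank but not trade. Let $b_j^a$ be her optimal *no-trade plan*, and put $\mathfrak V^a=\sum_jV_j^a$. Let $\mathfrak V^*$ be the maximum of $\mathfrak V$ over $\mathcal B_+^J$. The realized gain, the loss and the *share* are

$$\Gamma=\mathfrak V-\mathfrak V^a,\qquad \Lambda=\mathfrak V^*-\mathfrak V,\qquad \rho=\frac{\Gamma}{\Gamma+\Lambda}.$$

Statements about $\rho$ presume $\mathfrak V^*>\mathfrak V^a$. By (2.1), playing $b_j^a$ secures $V_j^a$, so $0\le\rho\le1$ in every equilibrium.

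### 2.3 Open-loop equilibria

**Theorem 2.2.** *Assume (Q). Let $J=KN$, where the farmers form $K\ge2$ groups of $N\ge1$ members with the same $(a_j,R_j)$. There is a unique open-loop equilibrium, and*

$$\rho\ \ge\ \rho_*:=1-\frac{J\,(J-Ng)}{\big(J+(J-1)Ng\big)^2}.$$

*For every $K,N,T,\delta$, equality holds in a market with deterministic allocations and one time-independent profit function common to all farmers. In that market, allocations, prices and consumptions are positive, and the planner does not bank.*

**Theorem 2.3.** *For general profits with $\overline\kappa<2J\underline\kappa$, every open-loop equilibrium satisfies*

$$\Gamma\ \ge\ \big(2\underline\kappa/\overline\kappa-1/J\big)\,g\,\Lambda .$$

The proofs of all theorems are in Appendix A. Taking $N=1$ in Theorem 2.2 places no restriction on the farmers. For large $T$, small $\delta$ and small $Ng$,

$$g\approx\frac{\pi^2}{2T^2}+\frac{\delta^2}{8},\qquad \rho_*\approx\Big(2-\frac1J\Big)Ng .$$

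Adding dissimilar farmers therefore barely improves the guarantee. Replicating each farmer does, but a fixed share requires on the order of $\min(T^2,\delta^{-2})$ copies.

| | $T=2$ | $T=3$ | $T=5$ | $T=10$ | $T=25$ |
|---|---|---|---|---|---|
| Two farmers | 0.778 | 0.520 | 0.246 | 0.071 | 0.012 |
| Two groups of ten | 0.995 | 0.977 | 0.886 | 0.545 | 0.138 |

*Table 1: The worst-case share $\rho_*$ for $\delta=0$.*

### 2.4 Two agents

Farmers who observe each other can punish, which can make matters worse.

**Theorem 2.4.** *Assume (Q) and $J=2$.*

*(a) Every equilibrium has $\rho\ge g^2/8$. In particular, $\rho\ge1/(2T^4)$.*

*(b) Let $\delta=0$. There is a constant $\alpha$ such that, for all large $T$, some deterministic market with observed balances has a pure equilibrium with $\rho\le\alpha/T^4$.*

We do not claim that the equilibrium in (b) is sub-game perfect.

## 3 Allocation Rules

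So far the allocations were arbitrary. We now let two farmers divide a common recharge $R$ by a fixed rule, in every period including $t=0$. We compare proportional rights with strict priority, which is the pure form of the senior/junior schemes considered in [5].

**Theorem 3.1.** *Assume (Q) with $J=2$ and constant $a_1,a_2$. Let $R_j=\theta_jR$, where $\theta_j>0$ and $\theta_1+\theta_2=1$.*

*(a) The open-loop equilibrium has $\rho\ge7/9$ for all $T$, $\delta$ and $R$. For each $\delta>0$, this constant is attained with $T=2$. If $\delta=0$, then $\rho=1$.*

*(b) If $\delta=0$ and $a_1=a_2$, every equilibrium has*

$$\rho\ \ge\ \frac{\mathbb E\big(\sum_tR(t)\big)^2}{T\,\mathbb E\sum_tR(t)^2}.$$

*In particular, $\rho\ge\underline r/\overline r$ if $R$ takes values in $[\underline r,\overline r]$.*

**Theorem 3.2.** *Let $J=2$ and $\delta=0$. Let $G_1,G_2$ be time-independent, not necessarily quadratic, and suppose that both demands are positive at some price $p_0>0$. There are positive constants $r_1,\underline r,\overline r,\alpha$ with the following property. For each $T\in\{5,9,13,\dots\}$ there is a deterministic recharge path in $[\underline r,\overline r]$ such that, under the rule*

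$$R_1=\min(R,r_1),\qquad R_2=R-R_1,$$

*we have $\mathfrak V^*>\mathfrak V^a$ and every equilibrium has $\rho\le\alpha/T$.*

Take two identical quadratic farmers with $\delta=0$ and the recharge paths of Theorem 3.2. Under proportional rights, all equilibria keep a fixed share of the gains from trade. Under seniority, all equilibria lose almost all of them. The planner's value is the same under both rules, though the no-trade benchmark is not.

**Remark 3.3.** Theorems 2.4(a) and 3.1(b) use only the deviation to $b_j^a$, so they survive any restriction on actions that leaves this plan available. Theorem 3.2 uses only deviations with positive releases. It therefore also holds under the constraint of [5] that no one banks more than the total water available. With that constraint, action sets are compact and depend continuously on the history, and payoffs are continuous. A multistage game of this kind with observed actions has a sub-game perfect equilibrium once public randomization is allowed [8].

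## 4 Conclusion

Strategic banking can forfeit almost all of the gains from trade even when demand is linear and every spot market is efficient. The losses arise when farmers exhaust their reserves at different times. In the setting of Theorem 3.1(a), proportional rights prevent hand-overs: one fixed farmer holds reserves whenever anyone does.

These are worst-case ratios. In our examples the available gains are small compared with total farm profit, and we make no claim about calibrated basins.

We have not determined the exact worst-case order for sub-game perfect equilibria. For two quadratic farmers without discounting, their share is always at least $1/(2T^4)$, and it is at most $\alpha/T$ in the markets of Theorem 3.2. Closing this gap and allowing risk aversion are natural next steps.

## Appendix A: Proofs

Sets such as $\{b>0\}$ are sets of pairs $(t,\omega)$ with $t\le T-2$. For such $t$, the adjoint of $D:\mathcal B\to\mathcal H$ and the operator $L=D^*D$ are

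$$D^*x(t)=x(t)-\beta\,\mathbb E[x(t+1)\mid\mathscr F_t],$$

$$Lb(t)=(1+\beta)b(t)-b(t-1)-\beta\,\mathbb E[b(t+1)\mid\mathscr F_t].$$

We say that $\nu\in\mathcal H$ *supports* $b\in\mathcal B_+$ if $D^*\nu\ge0$, with equality on $\{b>0\}$. Equivalently, $\langle\nu,D(b'-b)\rangle\ge0$ for all $b'\in\mathcal B_+$. A no-trade plan is optimal exactly when its marginal profit supports it. Under (Q) we write $y_j=a_j-x_j$, so that $p=\frac1J\sum_jy_j$ and $\psi_j=p-y_j$.

**Lemma A.1.** *Let $b\in\mathcal B$.*

*(i) As operators, $(1+\beta)g\le L\le(1+\beta)(2-g)$. Hence $\|Db\|^2\le\|Lb\|^2/((1+\beta)g)$. The process $e(t)=\beta^{-t/2}\sin(\pi(t+1)/T)$ satisfies $Le=(1+\beta)ge$.*

*(ii) If $b\ge0$, then $\|Db\|^2\le(1+\beta)\|b\|^2$, and $Lb\le0$ on $\{b=0\}$.*

*(iii) If $Lb\le0$ on $\{b>0\}$, then $b\le0$.*

*Proof.* With $w_t=\beta^{t/2}b(t)$,

$$\|Db\|^2=(1+\beta)\|b\|^2-2\sqrt\beta\ \mathbb E\sum_tw_tw_{t-1}.$$

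The adjacency matrix of a path on $T-1$ vertices has norm $2\cos(\pi/T)$, and $2\sqrt\beta/(1+\beta)=1/\cosh(\delta/2)$. This gives the bounds in (i). The formula for $Le$ follows by substitution. Part (ii) follows from the display and the formula for $L$. For (iii), part (ii) gives $\langle Lb^-,b^+\rangle\le0$, so $0\ge\langle Lb,b^+\rangle\ge\|Db^+\|^2$. ∎

**Lemma A.2.** *Fix any profile in $\mathcal B_+^J$.*

*(a) If $\nu$ supports $b_j$, then $V_j-V_j^a\ge\langle p-\nu,\psi_j\rangle-\|p-\nu\|^2/(2\underline\kappa)$.*

*(b) If $q$ supports every $b_j$, then $\mathfrak V^*-\mathfrak V\le J\|p-q\|^2/(2\underline\kappa)$.*

*Under (Q), equality holds in (a) if $\nu$ is also the marginal profit of $b_j^a$. It holds in (b) if $q$ is also the price of some profile that it supports.*

*Proof.* For every $c$,

$$G_j(c)-G_j(C_j)\le p(c-C_j)-\tfrac12\underline\kappa(c-C_j)^2\le\nu(c-C_j)+\frac{(p-\nu)^2}{2\underline\kappa}.$$

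Under (Q), both are equalities when $G_j'(c)=\nu$. For (a), take $c=R_j-Db_j^a$, so that $c-C_j=\psi_j-D(b_j^a-b_j)$, and use the support inequality. For (b), take $\nu=q$ and the consumptions $C_j'$ of another profile $b'$. Sum over $j$, using $\sum_j(C_j'-C_j)=-\sum_jD(b_j'-b_j)$. The support inequalities are equalities when both plans are supported. ∎

### A.1 Proof of Theorems 2.2 and 2.3

**First-order conditions.** Let $P'$ be the derivative of the spot price with respect to the total release. Then $0<-P'\le\overline\kappa/J$, and $P'=-1/J$ under (Q). The derivative of farmer $j$'s period payoff with respect to $x_j$ is

$$m_j=p+P'\psi_j.$$

It grows at most linearly in the releases, so we may differentiate under the expectation. Thus $m_j$ supports $b_j$ in any open-loop equilibrium. Since $\sum_jm_j=Jp$, it follows that $\mu:=D^*p\ge0$.

Under (Q), $V_j=\text{const}-\frac12\|y_j\|^2+\frac12\|\psi_j\|^2$ is concave in $b_j$, so these conditions are also sufficient. They are the optimality conditions for minimizing the strongly convex function $(J-1)\|p\|^2+\frac1J\sum_j\|y_j\|^2$ over $\mathcal B_+^J$. Hence the open-loop equilibrium exists and is unique. By uniqueness, members of a group use the same plan.

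**A spectral estimate.** Put $\gamma=Ng$, taking $N=1$ for Theorem 2.3. Let $\mathcal A_j=\{b_j>0\}$ and $\mathcal A=\bigcup_j\mathcal A_j$. Since $L$ is coercive, there are unique $h,h_j\in\mathcal B$ with

$$Lh=\mu\mathbf 1_{\mathcal A},\qquad Lh_j=\mu\ \text{ on }\mathcal A_j,\qquad h_j=0\ \text{ off }\mathcal A_j .$$

Lemma A.1(iii), applied to $-h_j$, gives $h_j\ge0$. Then (ii) gives $Lh_j\le0$ off $\mathcal A_j$. Moreover,

$$\langle Dh,Dh_j\rangle=\langle p-m_j,Dh_j\rangle=\langle\mu,h_j\rangle=\|Dh_j\|^2. \tag{A.1}$$

Put $F=\|Dh\|^2$ and $\Sigma=\sum_j\|Dh_j\|^2$. For $f_j=\mu\mathbf 1_{\mathcal A_j}\ge0$, Lemma A.1(ii) yields

$$\|f_j\|^2=\langle Dh_j,Df_j\rangle\le\sqrt{1+\beta}\,\|Dh_j\|\,\|f_j\|.$$

Each point of $\mathcal A$ lies in at least $N$ of the sets $\mathcal A_j$. With Lemma A.1(i), we obtain

$$\Sigma\ \ge\ \frac{N\|\mu\mathbf 1_{\mathcal A}\|^2}{1+\beta}\ \ge\ \gamma F. \tag{A.2}$$

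The process $q=p-Dh$ has $D^*q=\mu\mathbf 1_{\mathcal A^c}$, so it supports every $b_j$. By Lemma A.2(b),

$$\Lambda\le JF/(2\underline\kappa). \tag{A.3}$$

**General profits.** Apply Lemma A.2(a) with $\nu=m_j$. Since $p-m_j=|P'|\psi_j$,

$$V_j-V_j^a\ge\Big(\frac J{\overline\kappa}-\frac1{2\underline\kappa}\Big)\|p-m_j\|^2.$$

The coefficient is positive by assumption, and $\|p-m_j\|\ge\|Dh_j\|$ by (A.1). Summing over $j$ and using (A.2) and (A.3) proves Theorem 2.3.

**The exact bound.** Assume (Q). For $\xi\ge0$ put $\nu_j=q+\xi D(h-h_j)$. Then

$$D^*\nu_j=\mu\mathbf 1_{\mathcal A^c}+\xi(\mu\mathbf 1_{\mathcal A}-Lh_j),$$

so $\nu_j$ supports $b_j$. We have $p-\nu_j=(1-\xi)Dh+\xi Dh_j$ and $\psi_j=J(p-m_j)$. By (A.1) and $\sum_j\psi_j=0$,

$$\sum_j\langle p-\nu_j,\psi_j\rangle=\xi J\Sigma,\qquad \sum_j\|p-\nu_j\|^2=J(\xi-1)^2F+(2\xi-\xi^2)\Sigma .$$

Lemma A.2(a) and (A.2) now give

$$2\Gamma\ge\big(\xi^2+2(J-1)\xi\big)\Sigma-J(\xi-1)^2F\ge\Big[2\xi\big(J+(J-1)\gamma\big)-\xi^2(J-\gamma)-J\Big]F .$$

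Choose $\xi=(J+(J-1)\gamma)/(J-\gamma)$. The bracket then equals $J\rho_*/(1-\rho_*)$. With (A.3), this gives $\Gamma\ge\rho_*\Lambda/(1-\rho_*)$, that is, $\rho\ge\rho_*$.

**The extremal market.** Keep this $\xi$. Let $\mathcal A_j$ consist of the even dates for the first group and the odd dates for the second, and let it be empty for all other groups. Let $a_j\equiv a>\beta^{-T}$. For $\varepsilon>0$ define

$$h=\varepsilon e,\qquad h_j=gh\mathbf 1_{\mathcal A_j},\qquad q(t)=\beta^{-t},\qquad \nu_j=q+\xi D(h-h_j),$$

$$b_j=Kh\mathbf 1_{\mathcal A_j},\qquad y_j=\nu_j-(J-1)Dh_j,\qquad R_j=a-y_j+Db_j .$$

Since $\sum_jh_j=\gamma h$, the choice of $\xi$ gives

$$p=q+Dh,\qquad m_j=q+\frac J{J-\gamma}\,D(h-h_j).$$

Here $D^*q=0$, so $\mu=Lh=(1+\beta)gh$. No $\mathcal A_j$ contains consecutive dates. Hence $Lh_j=\mu$ on $\mathcal A_j$, while $Lh_j\le0$ elsewhere. So $m_j$ supports $b_j$, and $(b_j)$ is the open-loop equilibrium. The processes $h,h_j,q$ agree with those defined earlier.

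Each inequality used above is now an equality:

- In (A.2), $\Sigma=\langle\mu,\gamma h\rangle=\gamma F$.
- In (A.3), $\sum_jb_j=Jh$, so the profile with no banking has price $q$.
- In Lemma A.2(a), the plan $b_j+(J-1)h_j$ has no-trade marginal profit $\nu_j$, which supports it. This plan is therefore $b_j^a$.

Thus $\rho=\rho_*$. As $\varepsilon\to0$, the price tends to $q>0$, and allocations and consumptions tend to $a-q>0$. ∎

### A.2 Proof of Theorem 2.4

**(a)** Let $\lambda_j$ be the marginal profit of $b_j^a$, and put $\mu_j=D^*\lambda_j\ge0$. Decompose orthogonally

$$\lambda_1-\lambda_2=\sigma+D\eta,\qquad D^*\sigma=0,\quad\eta\in\mathcal B.$$

Then $L\eta=\mu_1-\mu_2$.

Suppose that farmer 2 deviates to $b_2^a$, and let $b_1'\ge0$ be the resulting balance of farmer 1. Farmer 2 then sells $\frac12(\sigma+D\phi)$, where $\phi=\eta+b_1'-b_1^a$. By (2.1), her equilibrium payoff satisfies

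$$V_2-V_2^a\ge\tfrac18\|\sigma+D\phi\|^2.$$

In particular, $b_1'$ is square-integrable. If it is randomized, replace it by its conditional expectation given $\mathscr F_{T-1}$. This belongs to $\mathcal B_+$, and Jensen's inequality preserves the bound.

Let $\tilde\phi$ minimize $\|D\tilde\phi\|$ among the elements of $\mathcal B$ that equal $\phi$ on $\{b_1^a=0\}$. On that set, $\tilde\phi\ge\eta$. Off it, $L\tilde\phi=0$ and $L\eta=-\mu_2\le0$. Lemma A.1(iii), applied to $\eta-\tilde\phi$, gives $\tilde\phi\ge\eta$ everywhere. Therefore

$$\|D\phi\|^2\ge\|D\tilde\phi\|^2\ge(1+\beta)g\|\eta^+\|^2.$$

Adding the symmetric estimate for farmer 1,

$$\Gamma\ge\tfrac14\|\sigma\|^2+\tfrac18(1+\beta)g\|\eta\|^2. \tag{A.4}$$

Next consider the profile $(b_1^a,b_2^a)$ with the spot market open. Its price is $p=(\lambda_1+\lambda_2)/2$, and its welfare is $\mathfrak V^a+\frac14\|\lambda_1-\lambda_2\|^2$. Let $h$ solve $Lh=\frac12|L\eta|$. Then $q=p-Dh$ has $D^*q=\min(\mu_1,\mu_2)$, so it supports both plans. Lemmas A.2(b) and A.1(i) give

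$$
\begin{aligned}
\mathfrak V^*-\mathfrak V^a&\le\tfrac14\|\sigma\|^2+\tfrac14\|D\eta\|^2+\|Dh\|^2\\
&\le\tfrac14\|\sigma\|^2+\frac{1+\beta}4\Big(2-g+\frac{(2-g)^2}g\Big)\|\eta\|^2\\
&\le\tfrac14\|\sigma\|^2+\frac{1+\beta}g\|\eta\|^2 .
\end{aligned}
$$

Comparing with (A.4) gives $\rho\ge g^2/8$. Finally, $g\ge2\sin^2(\pi/2T)\ge2/T^2$.

**(b)** Take an odd $n\in[T/2,T/2+2]$ and the extremal market of Section A.1 with $J=2$, horizon $n$ and small $\varepsilon$. In this part, $g,\xi,F$ refer to that market. Thus $\xi\le3$ and $\Lambda=F$.

Since $y_j=\nu_j-Dh_j$ and $\langle\nu_j,Dh_j\rangle=0$, farmer $j$ gains $\frac12\|\psi_j\|^2-\frac12\|Dh_j\|^2$ in the open-loop equilibrium. The reflection $t\mapsto n-2-t$ exchanges $h_1$ and $h_2$. So both farmers gain the same amount $\Gamma_0$, and $\rho_*\le7/9$ gives $\Gamma_0\le2F$.

Prepend $T-n$ periods in which $a-R_1=a-R_2$ is a constant less than $a$ and larger than all values of $m_j$ and $\nu_j$. Extend all plans by zero, and extend $m_j$ and $\nu_j$ by this constant. The support conditions still hold, so the open-loop equilibrium and the no-trade plans are unchanged. Also $\mathfrak V^*-\mathfrak V^a\ge F$.

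Write $l$ for the farmer other than $j$. Since $\nu_j$ supports $b_j^a$, any pair of plans satisfies

$$V_j-V_j^a\le-\tfrac12\|y_j-\nu_j\|^2+\tfrac18\|y_j-y_l\|^2\le\tfrac14\|y_l-\nu_j\|^2. \tag{A.5}$$

The same holds for the continuation from any prepended period entered with zero balances.

Let $M$ be the largest positive integer with $2^{-M}\Gamma_0\ge\frac92g^2F$, or $M=0$ if there is none. Then $M=O(\log T)$, so $2M\le T-n$ for large $T$. Define $k_i>0$ by $k_i^2=2^{i-M-1}\Gamma_0$. The strategies are as follows.

- In the $i$-th pair of periods, for $i=1,\dots,M$, both farmers bank $k_i$ and then $0$. This costs each of them $k_i^2$.
- If no one has deviated in these pairs, they then follow the open-loop equilibrium, whatever happens later.
- If $j$ is the first to deviate, in pair $i$, then $l$ completes that pair as prescribed and afterwards plays $b_l^a+2\xi h_l$.

A first deviation after the $M$ pairs is unprofitable, because the open-loop plans are best responses. From the start of pair $i$, compliance gains $\Gamma_0-\sum_{r\ge i}k_r^2=k_i^2$ over no trade.

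After a deviation in pair $i$, the difference $y_l-\nu_j$ equals $\pm k_i$ in that pair. Afterwards it equals $\xi D(h_1+h_2)=\xi gDh$. By (A.5), the deviator gains at most $\frac12k_i^2+\frac94g^2F\le k_i^2$. So the strategies form an equilibrium.

Each farmer gains $2^{-M}\Gamma_0<9g^2F$ in it. Hence $\rho\le18g^2=O(T^{-4})$. ∎

### A.3 Proof of Theorem 3.1

**(a)** We use the notation of Section A.1. Label the farmers so that $a_1/\theta_1\le a_2/\theta_2$, and put $u=b_2/\theta_2-b_1/\theta_1$. Since $y_j/\theta_j=a_j/\theta_j-R+Db_j/\theta_j$,

$$\frac{D^*y_2}{\theta_2}-\frac{D^*y_1}{\theta_1}=Lu+(1-\beta)\Big(\frac{a_2}{\theta_2}-\frac{a_1}{\theta_1}\Big)\ge Lu. \tag{A.6}$$

Also $y_j=2m_j-p$ and $y_1+y_2=2p$. So on $\mathcal A_j$ we have $D^*y_j=-\mu$, and $D^*y_l=3\mu$ for the other farmer $l$.

The left side of (A.6) is therefore nonpositive on $\{u>0\}\subseteq\mathcal A_2$. Lemma A.1(iii) gives $u\le0$, so $\mathcal A_2\subseteq\mathcal A_1$. Both $D^*m_j$ vanish on $\mathcal A_2$, and hence $\mu=0$ there.

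If $\delta=0$, the inequality in (A.6) holds for either labeling, so $\mathcal A_1=\mathcal A_2$. Then $p$ supports both plans, and Lemma A.2(b) gives $\Lambda=0$.

For general $\delta$, we claim that $y_2$ supports $b_2$. On $\mathcal A_1$ we have $D^*y_2=3\mu\ge0$, and this vanishes on $\mathcal A_2$. Off $\mathcal A_1$ we have $u=0$, so $Lu\ge0$ by Lemma A.1(ii) applied to $-u$. There, (A.6) and $D^*y_1+D^*y_2=2\mu\ge0$ force $D^*y_2\ge0$. This proves the claim.

The process $q_1=p-Dh_1$ supports both plans. Put $F_1=\|Dh_1\|^2$, so that $\Lambda\le F_1$ by Lemma A.2(b). By (A.1), $\langle\psi_1,Dh_1\rangle=2F_1$, and hence $\|\psi_2\|^2=\|\psi_1\|^2\ge4F_1$. Apply Lemma A.2(a) with $\nu=q_1$ for farmer 1 and $\nu=y_2$ for farmer 2:

$$\Gamma\ge\big(2F_1-\tfrac12F_1\big)+\tfrac12\|\psi_2\|^2\ge\tfrac72F_1\ge\tfrac72\Lambda .$$

Thus $\rho\ge7/9$.

For sharpness, take the extremal market with $J=T=2$, $\delta>0$ and small $\varepsilon$. It has $\rho=7/9$, and $R_j(0)>R_j(1)$ for both farmers. Adding one constant to both $a_j$ and $R_j$ changes neither $\Gamma$ nor $\Lambda$. Choose these constants so that $R_j(0)=2R_j(1)$. The allocations are then positive and proportional.

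**(b)** The planner's total release $X$ minimizes $\|X\|$, since $\sum_tX(t)$ is fixed. Hence $\|X\|\le\|R\|$. Without trade, farmer $j$ can consume $\theta_jX$, so

$$\mathfrak V^*-\mathfrak V^a\le\tfrac14(\theta_1-\theta_2)^2\|R\|^2.$$

Under any plans, $\psi_1=(x_1-x_2)/2$, and so $\sum_t\psi_1(t)=\frac12(\theta_1-\theta_2)\sum_tR(t)$. By (2.1) and Cauchy–Schwarz, deviating to $b_j^a$ earns at least

$$V_j^a+\frac{(\theta_1-\theta_2)^2}{8T}\,\mathbb E\Big(\sum_tR(t)\Big)^2.$$

Summing over $j$ gives the bound. The last assertion follows from $\sum_tR(t)^2\le\overline r\sum_tR(t)$ and $\sum_tR(t)\ge T\underline r$. ∎

### A.4 Proof of Theorem 3.2

Write $T=2n+1$ with $n$ even. The constants implicit in $\lesssim$ and $\gtrsim$ depend only on $G_1,G_2,p_0$.

**The market.** Let $c_j>0$ solve $G_j'(c_j)=p_0$. Define $c_1',c_2',p_1,\epsilon$ by

$$c_1'=c_1+\frac{c_1}{2(n+1)},\qquad p_1=G_1'(c_1')=G_2'(c_2'),\qquad\epsilon=p_0-p_1.$$

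Then $1/n\lesssim\epsilon\lesssim1/n$ and $0<c_2'-c_2\lesssim1/n$. Call the allocation $(\frac32c_1,2c_2)$ *wet* and $(\frac12c_1,0)$ *dry*.

- Dates $0,\dots,n-1$ alternate wet and dry, starting wet. Farmer 2 receives an extra $c_2$ at date $0$.
- At date $n$ the allocation is $(\frac32c_1,0)$.
- Dates $n+1,\dots,2n$ alternate wet and dry, starting wet. Farmer 2 receives an extra $n(c_2'-c_2)$ at date $n+1$.

This is the priority rule with $r_1=\frac32c_1$. The recharge is bounded above and away from zero, uniformly in $n$.

**The benchmarks.** Without trade, let farmer 1 consume $c_1$ before date $n$ and $c_1'$ from date $n$ on. Let farmer 2 consume $c_2$ through date $n$ and $c_2'$ afterwards. Denote these consumptions by $C_j^a$ and their marginal profits by $\lambda_j$. The balances are nonnegative, end at zero, and satisfy

$$b_1^a(n-1)=b_2^a(n)=0,\qquad b_2^a(t)\ge b_2^a(n-1)=c_2\quad(t<n),\qquad b_1^a(t)\ge\frac{(2n-t)c_1}{2(n+1)}\quad(t\ge n).$$

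Each $\lambda_j$ drops only once, when the account is empty. So these plans are optimal.

Fix $0<f\le\min(c_2,c_1/4)$. The planner can raise farmer 1's consumption by $f/n$ at each $t<n$ and lower it by $f/n$ at each $t>n$, keeping the total balance nonnegative. This gains at least $f\epsilon-\overline\kappa f^2/n$. For a small fixed $f$ we obtain

$$\mathfrak V^*-\mathfrak V^a\gtrsim1/n. \tag{A.7}$$

**Gains require a hand-over.** Fix any equilibrium and put

$$u=b_1(n-1),\qquad v=b_2(n),\qquad z=c_2-x_2(n),$$

$$Z=\mathbb Ez^2,\qquad S=\mathbb E\sum_{j,t}\big(C_j(t)-C_j^a(t)\big)^2 .$$

Both $Z$ and $S$ are finite. Market clearing gives $\psi_1(n)=z+C_2(n)-c_2$. So $\psi_1(n)$ has $L^2$ norm at most $\sqrt Z+\sqrt S$.

By strong concavity,

$$G_j(C_j)-G_j(C_j^a)\le\lambda_j(C_j-C_j^a)-\tfrac12\underline\kappa(C_j-C_j^a)^2.$$

Here $C_j-C_j^a=-D(b_j-b_j^a)-\psi_j$, and $\lambda_j$ supports $b_j^a$. Also $\lambda_2-\lambda_1$ equals $\epsilon$ at date $n$ and vanishes at other dates. Summing over $j$ and $t$,

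$$\Gamma\le\epsilon\,\mathbb E\psi_1(n)-\tfrac12\underline\kappa S\le\epsilon\big(\sqrt Z+\sqrt S\big)-\tfrac12\underline\kappa S. \tag{A.8}$$

The water balance before date $n$ reads $\sum_{t<n}\sum_j(C_j-C_j^a)=z-u-v$. By Cauchy–Schwarz, $\mathbb E(u+v-z)^2\le2nS$. Since $u,v\ge0$,

$$\tfrac1n\,\mathbb E(u^2+v^2)\le\tfrac2nZ+4S. \tag{A.9}$$

**A large hand-over invites a deviation.** Let $Y$ be the payoff of farmer 1 from date $n$ on, plus that of farmer 2 from date $n+1$ on. Put $Y^a=(n+1)G_1(c_1')+nG_2(c_2')$. Payments after date $n$ cancel in $Y$. The consumptions counted in $Y$ total $(n+1)c_1'+nc_2'+u+v-\psi_1(n)$. By concavity,

$$Y\le Y^a+p_1(u+v)+\big(p(n)-p_1\big)\psi_1(n). \tag{A.10}$$

Consider two separate deviations. In the first, farmer 1 releases $\hat x=c_1'+u/(n+1)$ at every date from $n$ on. In the second, farmer 2 releases $c_2'+v/n$ at every date from $n+1$ on. Both are feasible, use only the deviator's own balance, and leave earlier payoffs unchanged.

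Let $\hat\psi$ be farmer 1's sale at date $n$ under her deviation. Add the two equilibrium inequalities, and use (2.1) and Taylor's formula:

$$\mathbb EY\ge Y^a+p_1\mathbb E(u+v)-\frac{\overline\kappa}{2n}\,\mathbb E(u^2+v^2)+\tfrac12\underline\kappa\,\mathbb E\hat\psi^2 .$$

We have $|p(n)-p_1|\le\overline\kappa|C_1(n)-c_1'|$. Together with (A.9) and (A.10), this gives

$$\mathbb E\hat\psi^2\lesssim\sqrt{SZ}+S+Z/n. \tag{A.11}$$

Moves are simultaneous, so farmer 2 still releases $c_2-z$ at date $n$ when farmer 1 deviates. Thus $G_2'(c_2-z+\hat\psi)=G_1'(\hat x-\hat\psi)$. Subtracting $p_0$ from both sides,

$$\underline\kappa\,|z-\hat\psi|\le\epsilon+\overline\kappa\big(|\hat\psi|+u/n\big).$$

By (A.9) and (A.11),

$$Z\lesssim\epsilon^2+\sqrt{SZ}+S+Z/n.$$

For large $n$, it follows that $Z\lesssim\epsilon^2+S$. Substituting in (A.8) and maximizing over $S\ge0$ gives $\Gamma\lesssim\epsilon^2\lesssim n^{-2}$. By (A.7), $\rho\lesssim1/n$. The finitely many remaining values of $n$ are covered by $\rho\le1$. ∎
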